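\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\Gs}{\mathsf{G}}
\newcommand{\bs}{\mathsf{b}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\BPhi}{\boldsymbol{\Phi}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\ub}{\boldsymbol{u}}
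\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypT}{Hypotheses (T)}
\newtheorem*{hypS}{Hypothesis (S)}

\title{The Coercivity Constant of Large Multi-Agent Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coercivity constant $\rho_N$, that is, the bottom of the spectrum of the second variation, at the optimum of a deterministic $N$-agent control problem. The agents start from independent positions with a continuous compactly supported density, use unconstrained controls with quadratic cost, and interact through smooth running and final costs which need not be convex. We prove that $\rho_N$ is at least of order $1/N$ in probability, and that this exponent is optimal. For generic costs, only two behaviours occur: either $\rho_N$ stays bounded away from zero, or $N^{2/5}\rho_N$ converges to a Weibull law of shape $5/2$ with an explicit scale. The second behaviour occurs on open sets of costs in every dimension $d\geq2$. We also show by an example that uniform coercivity does not by itself make mean-field optimal controls Lipschitz in space.
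\end{abstract}

{\small \textbf{MSC2020 Subject Classification.} 49K15, 49K40, 49N80, 60G70, 93A16}

\section{Introduction}

Optimal control problems for large populations are usually studied through their mean-field limit. The convergence of the $N$-agent optima requires no convexity in the state variables \cite{CLOS,FLOS}. Finer questions, such as stability under perturbations or the existence of regular feedbacks, depend on the second variation of the cost. For a fixed number of agents, they are classically settled by a coercivity estimate \cite{DH,DKV}, and the resulting bounds deteriorate as the coercivity constant tends to zero. It therefore matters how this constant depends on $N$.

Bonnet and Rossi \cite{BR} based their study of Lipschitz mean-field optimal controls on the hypothesis, called $(\mathrm{CO}_N)$, that the coercivity constant at the $N$-agent optimum is bounded below uniformly in $N$. They verified it for sufficiently convex control costs, and computed its exact threshold in a variance maximisation problem. Related uniform second-order estimates hold for short horizons \cite{GS} and for displacement convex data \cite{GM}. These are all situations in which the $N$-agent problem is convex. Since $(\mathrm{CO}_N)$ is only imposed at the optimum, it could hold far more often, and one might even expect it to be generic. This leads to the question of the present article: \emph{how coercive is the optimum of a typical non-convex multi-agent problem?}

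We consider the problems
\begin{equation*}
(\Pcal_N)\quad\left\{
\begin{aligned}
&\min_{\ub}\ J_N(\ub):=\int_0^T\Big(L(t,\mu_N(t))+\frac1{2N}\sum_{i=1}^N|u_i(t)|^2\Big)\dd t+\varphi(\mu_N(T)),\\
&\text{s.t.}\quad\dot\gamma_i(t)=v(t,\gamma_i(t))+u_i(t),\qquad\gamma_i(0)=x_i,\qquad\mu_N(t)=\tfrac1N\textstyle\sum_{i=1}^N\delta_{\gamma_i(t)},
\end{aligned}\right.
\end{equation*}
where $u_i\in\UU:=L^2([0,T],\R^d)$ and $(x_i)_{i\geq1}$ are independent with law $\mu^0$. Our standing hypotheses (H), stated in Section \ref{s:prelim}, ask that the data be smooth and that $\mu^0$ have a continuous compactly supported density. Compared with \cite{BR}, the control cost is quadratic and the agents interact only through the costs. Non-local drifts and active control constraints are not treated.

Let $Q_N$ be the Hessian of $J_N$ at the optimum, for the inner product $\langle\wb,\wb'\rangle_N=\frac1N\sum_i\langle w_i,w_i'\rangle$. It is a compact perturbation of the identity. For $\eps<1$, we set
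\[
\rho_N:=\inf_{|\wb|_N=1}\langle Q_N\wb,\wb\rangle_N,\qquad n_N(\eps):=\#\{\text{eigenvalues of $Q_N$ in $[0,\eps]$, with multiplicity}\}.
\]
The optimal controls are bounded in $L^\infty$ uniformly in $N$, so nothing changes if they are constrained to a large ball. Then $\rho_N$ is exactly the best constant in the inequality of $(\mathrm{CO}_N)$. Our first result needs no non-degeneracy assumption.

\begin{thm}[A general lower bound]\label{t:1}
Assume \textnormal{(H)}. Almost surely, $(\Pcal_N)$ has a unique solution and $\rho_N>0$. There are $C,\eps_0>0$ independent of $N$ such that
\[
\PP(\rho_N\leq\eps)\leq\EE\,n_N(\eps)\leq CN\eps\qquad\text{for all }\eps\in(0,\eps_0].
\]
\end{thm}

The exponent in the resulting bound $\rho_N\gtrsim N^{-1}$ cannot be improved (Proposition \ref{p:ex1}), but it is not the typical one. In the mean-field limit, each agent solves a finite-dimensional control problem in a common field $\theta^*$. We call $x$ a \emph{conjugate point} if this problem, started from $x$, has a minimiser with degenerate second variation. Our main result uses a transversality hypothesis (T) on these points (Section \ref{s:conj}) and a stability hypothesis (S) on the mean-field optimum (Section \ref{s:mf}).

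\begin{thm}[Asymptotics of the coercivity constant]\label{t:2}
Assume \textnormal{(H)} and \textnormal{(S)}, and suppose that $\theta^*$ satisfies \textnormal{(T)}. Let $\cc\in[0,+\infty)$ be the integral over the conjugate points given by \eqref{e:c}.
\begin{enumerate}
\item[\textnormal{(a)}] If $\operatorname{supp}\mu^0$ contains no conjugate point, then $\inf_N\rho_N>0$ almost surely.
\item[\textnormal{(b)}] The process $(n_N(sN^{-2/5}))_{s>0}$ converges in finite-dimensional distributions to $(\mathsf N(\cc s^{5/2}))_{s>0}$, where $\mathsf N$ is a standard Poisson process. In particular,
\[
\lim_{N\to+\infty}\PP\big(N^{2/5}\rho_N>s\big)=\exp\big(-\cc\,s^{5/2}\big)\qquad\text{for all }s>0.
\]
\item[\textnormal{(c)}] If $\eps_N\to0$ and $N^{2/5}\eps_N\to+\infty$, then $n_N(\eps_N)/(N\eps_N^{5/2})\to\cc$ in probability.
\end{enumerate}
\end{thm}

Hypothesis (S) always holds when the costs are convex for the linear interpolation of measures, which allows for discontinuous optimal feedbacks. Without any convexity, both hypotheses are generic. In the next statement, costs are smooth functions of a fixed, possibly infinite, family of moments of the measure. Such a family is called \emph{rich} if it spans finitely many explicit moments, which can always be added to it.

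\begin{thm}[Generic dichotomy]\label{t:3}
Fix $T$, $v$, $\mu^0$ and a rich family of moments as in \textnormal{(H)}. For all costs in a countable intersection of dense open sets of the $C^\infty_b$-topology, hypotheses \textnormal{(S)} and \textnormal{(T)} hold, and either $\operatorname{supp}\mu^0$ contains no conjugate point or $\cc>0$. If $d=1$, such costs satisfy the first alternative. For each $d\geq2$, the fixed data can be chosen so that \textnormal{(S)}, \textnormal{(T)} and $\cc>0$ hold on a non-empty open set of costs.
\end{thm}

Thus $(\mathrm{CO}_N)$ is generic on the line but not in higher dimensions. When it fails for generic costs, the condition number of $Q_N$ is of order $N^{2/5}$, whatever the dimension.

The exponent has a simple source. If $a_2s^2/2+a_3s^3/6+a_4s^4/24$ is globally minimal at $s=0$, then $a_3^2\leq3a_2a_4$. Passing from final to initial positions contributes a Jacobian proportional to $a_2$. The agents with $a_2\leq\eps$ should therefore have mass of order $\int_0^\eps a_2^{3/2}\dd a_2\simeq\eps^{5/2}$. The difficulty is that the agents are not independent. For $\eps=N^{-2/5}$, the relevant initial positions fill a region of width $N^{-3/5}$, whereas the fluctuations of the field move this region by about $N^{-1/2}$. Moreover, an arbitrarily small change of the field can make an agent jump to another trajectory. We show that resampling finitely many agents changes the optimal field by only $O(N^{-9/10})$, and we prove a volume estimate which tolerates errors of this size.

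\begin{rmk}[Comparison with related contributions]
\textnormal{In a fixed dimension, conjugate points are classically known to be negligible \cite{CS}. Theorem \ref{t:1} quantifies this fact as $N$ grows. Bressan, Mazzola and Nguyen \cite{BMN1,BMN2} showed that conjugate points generically have codimension two, by combining transversality with the vanishing of a third derivative. Hypothesis (T1) below follows their idea. Generic properties of first-order mean-field games are studied in \cite{BN}. For non-convex mean-field control with idiosyncratic noise, stability and regularity on large sets of initial data are proved in \cite{BC,CaSo,CJMS}, using parabolic smoothing.}

\textnormal{The heuristic above is the argument of Gurarie and Chalker \cite{GC} for the $\omega^4$ density of soft vibrational modes in disordered media, with $\eps=\omega^2$. See \cite{LDB} for numerical evidence in glasses and \cite{BLRUZ} for a replica analysis of a mean-field model. We know of no earlier determination of $\rho_N$ for non-convex multi-agent control problems. Resampling is a form of the cavity method, our concentration argument follows the bracketing technique for $Z$-estimators \cite{VW}, and (S) is a form of tilt stability \cite{PR}.}
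\end{rmk}

The article is organised as follows. Section \ref{s:prelim} contains the hypotheses and basic estimates. Section \ref{s:conj} treats one agent in a given field, and Section \ref{s:mf} treats the mean-field problem. The three theorems are proved in Section \ref{s:proofs}. Section \ref{s:ex} gives examples, one of which shows that \cite[Theorem 2]{BR} does not hold as stated. No result of \cite{BR} is used in our proofs.

\section{Preliminaries}\label{s:prelim}

In this section, we state our assumptions and introduce the problem solved by a single agent. We write $B(x,r)$ for closed balls, $\Hcal^k$ for Hausdorff measures, and $C_b^\infty$ for smooth maps which are bounded together with each of their derivatives. The constants $C,c>0$ may change from line to line and never depend on $N$.

\subsection{Hypotheses and reduced cost}

\begin{hypH}\hfill
\begin{enumerate}
\item[(i)] $\mu^0$ has a density $\varrho\in C_c^0(\R^d)$. We set $K:=\operatorname{supp}\mu^0$.
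\item[(ii)] $v\in C_b^\infty([0,T]\times\R^d,\R^d)$.
\item[(iii)] There are a separable Hilbert space $\VV$ and maps $\kappa\in C_b^\infty(\R^d,\VV)$, $\Lambda\in C_b^\infty([0,T]\times\VV)$ and $\Phi\in C_b^\infty(\VV)$ such that $L(t,\mu)=\Lambda(t,\int\kappa\dd\mu)$ and $\varphi(\mu)=\Phi(\int\kappa\dd\mu)$.
\end{enumerate}
\end{hypH}

By Fourier expansion, (iii) covers pair interactions with kernels in $C_c^\infty(\R^{2d})$. The problems only involve the values of $\Lambda$ and $\Phi$ on a ball containing the range of $\kappa$. Linear and quadratic terms are thus allowed, after multiplication by a fixed cut-off. Let $\Gcal$ be the space of functions $e^{-|y|^2}P(y)$, with $P$ a polynomial of degree at most $4$. We say that $\kappa$ is \emph{rich} if each $q\in\Gcal$ equals $\langle h_q,\kappa(\cdot)\rangle$ for some $h_q\in\VV$, which we then choose linear in $q$. In Theorem \ref{t:3}, $\kappa$ is fixed and $(\Lambda,\Phi)$ varies.

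Let $\FF:=L^2([0,T],\VV)\times\VV$, with elements $m=(m(\cdot),m_T)$ and Hilbert norm $|m|$. We also use $\|m\|_\infty:=\sup_t|m(t)|+|m_T|$. If $\gamma$ is the trajectory issued from $x$ with control $u$, we put
\[
G(x,u):=\big(\kappa\circ\gamma,\kappa(\gamma(T))\big)\in\FF,\qquad\BPhi(m):=\int_0^T\Lambda(t,m(t))\dd t+\Phi(m_T),
\]
so that
\begin{equation}\label{e:JN}
J_N(\ub)=\frac1{2N}\sum_{i=1}^N|u_i|^2+\BPhi\Big(\frac1N\sum_{i=1}^NG(x_i,u_i)\Big).
\end{equation}
The gradient $\nabla\BPhi$ is bounded and Lipschitz on $\FF$. By Gr\"onwall's Lemma, $G$ is of class $C_b^\infty$, also for the norm $\|\cdot\|_\infty$. It depends on $u$ only through the compact operator $u\mapsto\int_0^\cdot u\in C^0$, so it is weakly continuous on bounded sets.

\subsection{One agent in a given field}

Given a \emph{field} $\theta\in\FF$, we define
\[
I_\theta(x,u):=\tfrac12|u|^2+\langle\theta,G(x,u)\rangle,\qquad V_\theta(x):=\min_{u\in\UU}I_\theta(x,u),\qquad\Bs_\theta:=\D_u^2I_\theta .
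\]
Fields always range over a bounded set, on which all constants are uniform. Let $\lambda_\theta(x,u)\leq1$ be the bottom of the spectrum of $\Bs_\theta(x,u)$, which is Lipschitz in $(\theta,x,u)$. Since $|\langle(\Bs_\theta-\Id)w,w\rangle|\leq C\sup_t|\int_0^tw|^2$, the operator $\Bs_\theta-\Id$ is compact, and the number of eigenvalues of $\Bs_\theta$ below $1/2$ is uniformly bounded. When $\kappa$ is rich, we write $\theta+q$ for $\theta+(0,h_q)$, so that $I_{\theta+q}=I_\theta+q(\gamma(T))$.

The gradients of $I_\theta$ are $\nabla_xI_\theta=p(0)$ and $\nabla_uI_\theta=u+p$, where
\begin{equation}\label{e:ham}
\dot\gamma=v(t,\gamma)-p+\nabla_uI_\theta,\qquad\dot p=-\D_xv(t,\gamma)^\top p-\D\kappa(\gamma)^*\theta(t),\qquad p(T)=\D\kappa(\gamma(T))^*\theta_T.
\end{equation}
The costate $p$ is uniformly bounded. Applying Gr\"onwall's Lemma forward in time, we get
\begin{equation}\label{e:obs}
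|u-u'|\leq C_1\big(|\nabla_xI_\theta(x,u)-\nabla_xI_\theta(x,u')|+|\nabla_uI_\theta(x,u)-\nabla_uI_\theta(x,u')|\big).
\end{equation}
Solving \eqref{e:ham} backward shows that $\Xi_\theta(x,u):=(\gamma(T),\nabla_uI_\theta(x,u))$ is a diffeomorphism of $\R^d\times\UU$. Its inverse is smooth, also in $\theta$, with bounded derivatives. The critical points of $I_\theta$ in $u$, called \emph{extremals}, are therefore parametrised by their final point:
\[
(X_\theta(z),U_\theta(z)):=\Xi_\theta^{-1}(z,0),\qquad z\in\R^d.
\]
Minimising sequences for $I_{\theta_n}(x_n,\cdot)$, with $(x_n,\theta_n)\to(x,\theta)$, converge strongly to a minimiser of $I_\theta(x,\cdot)$ along a subsequence. Indeed, weak limits are minimisers, and the norms then converge. We refer to this fact as \emph{compactness of minimisers}.

\subsection{Approximate minimisers}

\begin{Def}[$r$-minimisers]
For $r\geq0$, let $\Ucal^r_\theta(x)$ be the set of $u\in\UU$ such that $I_\theta(x,u)\leq I_\theta(x,u+h)+r|h|$ for all $h\in\UU$.
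\end{Def}

Such controls satisfy $|\nabla_uI_\theta|\leq r$. Since $\nabla_uI$ is globally Lipschitz, we have for any $(x',u',\theta')$
\begin{equation}\label{e:transfer}
u\in\Ucal_\theta^r(x)\quad\Longrightarrow\quad u'\in\Ucal_{\theta'}^{r'}(x'),\qquad r':=r+C\big(|x-x'|+|u-u'|+|\theta-\theta'|\big).
\end{equation}
Let $C_0>0$ bound $\D_x^2I_\theta$. The function $V_\theta$ is Lipschitz and satisfies $\D^2V_\theta\leq C_0\Id$. Hence $\nu_\theta:=2dC_0-\Delta V_\theta$ is a positive measure, and testing it with a cut-off gives
\begin{equation}\label{e:nu}
cs^d\leq\nu_\theta(B(x,s))\leq C(s^{d-1}+s^d).
\end{equation}
In particular, $\nu_\theta$ vanishes on $\Hcal^{d-1}$-negligible sets. It is weakly-$*$ continuous in $\theta$.

\begin{lem}[Approximate minimisers are close on average]\label{l:diam}
For $r>0$, the diameter of $\Ucal_\theta^r(x)$ is at most $\omega_\theta^r(x):=Cr^{1-d}\nu_\theta(B(x,Cr))$. This function is uniformly bounded for $r\leq1$, and $\int\omega^r_\theta\dd\mu^0\leq Cr$ for all $r>0$. Consequently, $I_\theta(x,\cdot)$ has a unique minimiser $u_\theta(x)$ for $\mu^0$-almost every $x$, and for compact $E\subset K$
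\begin{equation}\label{e:L1}
\int_E|u_\theta-u_{\theta'}|\dd\mu^0\leq C|\theta-\theta'|\;\nu_\theta\big(E+B(0,C|\theta-\theta'|)\big).
\end{equation}
\end{lem}

\begin{proof}
Take a minimiser $u_0$ and $u\in\Ucal_\theta^r(x)$, and let $p_0,p_1$ be the corresponding values of $\nabla_xI_\theta$. The function
\[
f(y):=V_\theta(x)+\langle p_0,y\rangle+C_0|y|^2-V_\theta(x+y)
\]
is convex and vanishes at $0$. Using $u_0$ and $u$ as competitors at $x+y$ gives $f\geq0$ and $f(y)\geq\langle p_0-p_1,y\rangle-r|u-u_0|$. With $\ell:=2C_1r$, it follows from \eqref{e:obs} that
\[
\sup_{B(0,\ell)}f\geq r|u-u_0|-\ell r.
\]
The spherical mean $\bar f(s)$ is convex and non-decreasing, with $\bar f(0)=0$. By subharmonicity and the divergence theorem,
\[
\sup_{B(0,\ell)}f\leq2^d\bar f(2\ell)\leq2^{d+1}\ell\,\bar f'(2\ell+)\leq C\ell^{2-d}\nu_\theta(B(x,2\ell)).
\]
These inequalities and the lower bound in \eqref{e:nu} prove the first claim. The others follow from \eqref{e:transfer}, \eqref{e:nu} and Fubini's Theorem.
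\end{proof}

We define the \emph{mean response} to a field by
\[
M(\theta):=\int G(x,u_\theta(x))\dd\mu^0(x).
\]
By \eqref{e:L1}, we have $\|M(\theta)-M(\theta')\|_\infty\leq C|\theta-\theta'|$. Being a continuous supergradient, $M$ is the gradient of the concave function $\theta\mapsto\int V_\theta\dd\mu^0$.

We finally recall two classical results. Ekeland's principle \cite{Ek} gives, for every $u\in\UU$ and $r>0$, some $u'\in\Ucal_\theta^r(x)$ such that $r|u-u'|\leq I_\theta(x,u)-V_\theta(x)$. Bernstein's inequality \cite{Pi} states that independent centred variables in a separable Hilbert space, with $|Z_i|\leq b$ and $\EE|Z_i|^2\leq\sigma^2$, satisfy
\begin{equation}\label{e:bern}
\PP\Big(\Big|\frac1N\sum_{i=1}^NZ_i\Big|\geq t\Big)\leq2\exp\Big(-\frac{Nt^2}{2\sigma^2+2bt}\Big).
\end{equation}

\section{Conjugate points of the one-agent problem}\label{s:conj}

In this section, we compute the mass of the initial points from which a nearly optimal control is nearly degenerate. We then show that the required transversality holds for typical fields. The index $\theta$ is omitted when this causes no confusion.

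\subsection{Cusps and transversality}

Along an extremal, let $Y:=\D_u\gamma(T):\UU\to\R^d$, which is onto. Since $\D\Xi(0,w)=(Yw,\Bs w)$ and $\D\Xi(\D Xe,\D Ue)=(e,0)$, we have
\begin{align}
(0,w)&=(\D X\,Yw,\D U\,Yw)+\D\Xi^{-1}(0,\Bs w),\label{e:id1}\\
|\Bs\,\D Ue|&\leq C|\D Xe|,\qquad|e-Y\D Ue|\leq C|\D Xe|.\label{e:id2}
\end{align}
Thus $Y$ maps $\ker\Bs$ bijectively onto $\ker\D X$, with inverse $\D U$. For $(z,e)\in\R^d\times\mathbb S^{d-1}$, we set
\[
\Tcal_\theta(z,e):=\big(\D X(z)e,\ \D_u^3I(X(z),U(z))[w,w,w]\big)\in\R^{d+1},\qquad w:=\D U(z)e,
\]
and
\[
\Zcal_\theta:=\big\{(z,e)\ :\ \Tcal_\theta(z,e)=0,\ X(z)\in K,\ U(z)\in\Ucal^0_\theta(X(z))\big\}.
\]
This set is compact and upper semicontinuous in $\theta$. At a minimiser, the cubic form $\D_u^3I$ vanishes on $\ker\Bs$. The conjugate points in $K$ are therefore exactly the points $X(z)$ with $(z,e)\in\Zcal_\theta$.

Suppose that $U_{\theta_0}(z_0)$ is a minimiser at which $\ker\Bs$ is a line. For $(z,\theta)$ near $(z_0,\theta_0)$, the lowest eigenvalue $a_2$ of $\Bs$ is simple, with a smooth unit eigenvector $w$. Let $\beta\in w^\perp$ represent $\D_u^3I[w,w,\cdot]$ on $w^\perp$, where $\Bs$ is uniformly positive, and put
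\[
a_3:=\D_u^3I[w,w,w],\qquad a_4:=\D_u^4I[w,w,w,w]-3\langle\Bs^{-1}\beta,\beta\rangle.
\]
Write small increments as $h=sw-\frac12s^2\Bs^{-1}\beta+k$ with $k\perp w$. Taylor's formula gives
\begin{equation}\label{e:nf}
I(X,U+h)-I(X,U)=\frac{a_2}2s^2+\frac{a_3}6s^3+\frac{a_4}{24}s^4+\frac12\langle\Bs k,k\rangle+O\big(|h|(s^4+|k|^2)\big).
\end{equation}

\begin{Def}[Ordinary cusps]
A point $z$ is an \emph{ordinary cusp} of $\theta$ if $U(z)$ is the only minimiser from $X(z)$, $\ker\Bs$ is a line, and $a_4>0$. We denote by $\Zcal'_\theta$ the set of $(z,e)\in\Zcal_\theta$ such that $z$ is not an ordinary cusp.
\end{Def}

\begin{lem}[Global minimality near an ordinary cusp]\label{l:cusp}
Let $z_0$ be an ordinary cusp of $\theta_0$, and let $\alpha\in(0,1)$. There is $c_\alpha>0$ such that, for $(z,\theta)$ near $(z_0,\theta_0)$ with $a_2\geq0$ and $a_3^2\leq3(1-\alpha)a_2a_4$,
\[
I(X,U+h)-I(X,U)\geq c_\alpha\min\big\{a_2|h|^2+|h|^4,\ |h|^2\big\}\qquad\text{for all }h\in\UU.
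\]
In particular, all nearby zeros of $(a_2,a_3)$ are ordinary cusps, and $\Zcal'_\theta$ is compact and upper semicontinuous in $\theta$.
\end{lem}

\begin{proof}
The assumption gives $|a_3s^3|/6\leq\sqrt{1-\alpha}\,(a_2s^2/2+a_4s^4/24)$. The inequality then follows from \eqref{e:nf} for $|h|$ less than some $h_\alpha>0$. For $|h|\geq h_\alpha$, it follows from uniqueness at $(z_0,\theta_0)$, compactness of minimisers and the boundedness of $G$. Finally, a nearby zero of $\Tcal$ has $a_2=a_3=0$, so it does not belong to $\Zcal'_\theta$.
\end{proof}

\begin{hypT}\hfill
\begin{enumerate}
\item[(T1)] The differential of $\Tcal_\theta$ is onto at every point of $\Zcal_\theta$.
\item[(T2)] $\Hcal^{d-2}(\Zcal'_\theta)=0$.
\end{enumerate}
\end{hypT}

For $d=1$, (T1) means that $\Zcal_\theta=\emptyset$, and (T2) is void. Assume (T1), and let $\Ccal$ be the set of ordinary cusps with $X(z)\in K$. Near a point of $\Ccal$, put $e(z):=Yw/|Yw|$. By \eqref{e:id1}, the components of $\Tcal(z,e(z))$ are combinations of $a_2$ and $a_3$ with smooth coefficients. Variations of $e$ contribute at most $d-1$ to the rank of $\D\Tcal$, so $\nabla a_2$ and $\nabla a_3$ are independent on $\Ccal$.

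Near $\Ccal$, \eqref{e:id2} also shows that the smallest singular value of $\D X$ satisfies
\begin{equation}\label{e:smin}
\sigma_{\min}(\D X)\geq c|a_2|.
\end{equation}
The other singular values are bounded below, and $\det\D X$ vanishes where $a_2=0$. Hence $\det\D X/a_2$ extends to a smooth non-vanishing function of $(z,\theta)$. We define
\begin{equation}\label{e:c}
\cc:=\frac{4\sqrt3}5\int_{\Ccal}\varrho(X(z))\,\frac{\sqrt{a_4}\;|\nabla\det\D X|}{|\nabla a_2|\;|\nabla a_2\wedge\nabla a_3|}\dd\Hcal^{d-2}(z),
\end{equation}
with $\cc:=0$ if $\Ccal$ is empty. This number is positive exactly when some ordinary cusp satisfies $\varrho(X(z))>0$.

\subsection{The mass of nearly conjugate points}

We introduce the sets
\begin{align*}
S^+(\theta,r,\eps)&:=\{x\in K:\ \lambda_\theta(x,u)\leq\eps\text{ for some }u\in\Ucal^r_\theta(x)\},\\
S^-(\theta,r,\eps)&:=\{x\in K:\ \lambda_\theta(x,u)\leq\eps\text{ for all }u\in\Ucal^r_\theta(x)\}.
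\end{align*}
We define $S^{(2)}$ like $S^+$, asking now that $\Bs_\theta(x,u)$ have at least two eigenvalues $\leq\eps$. All these sets are analytic or co-analytic, and hence measurable.

\begin{prop}[The $5/2$ volume law]\label{p:vol}
Let $\theta^*$ be a field satisfying \textnormal{(T)}, with constant $\cc$.
\begin{enumerate}
\item[\textnormal{(a)}] There is $\delta_0>0$ such that $\mu^0(S^+)\leq C\eps^{5/2}$ whenever $|\theta-\theta^*|\leq\delta_0$, $0<\eps\leq\delta_0$ and $r\leq\eps^2$. If $\Zcal_{\theta^*}=\emptyset$, then $S^+=\emptyset$ in this range.
\item[\textnormal{(b)}] As $\theta\to\theta^*$, $\eps\to0$ and $r/\eps^2\to0$, we have $\eps^{-5/2}\mu^0(S^\pm)\to\cc<+\infty$ and $\eps^{-5/2}\mu^0(S^{(2)})\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Reduction to extremals.} Let $r\leq\eps^2$, and take $x\in S^+$ with a corresponding control $u$ and final point $z$. Since $|\nabla_uI|\leq r$, we have $(x,u)=(X(z),U(z))+O(r)$. By \eqref{e:transfer}, $U(z)$ is a $Cr$-minimiser from $X(z)$. Let $a\leq\eps+Cr$ be the lowest eigenvalue of $\Bs$ at this extremal, $w$ a unit eigenvector, and $b:=\D^3_uI[w,w,w]$. Then
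\[
as^2/2+bs^3/6+Cs^4\geq-Cr|s|\qquad\text{for all }s\in\R.
\]
Taking $s=\pm\sqrt\eps$ yields $|a|\leq C\eps$ and $|b|\leq C\sqrt\eps$. By \eqref{e:id1}, we have $|Yw|\geq c$, and the vector $e:=Yw/|Yw|$ satisfies
\begin{equation}\label{e:box}
\Tcal_\theta(z,e)\in B(0,C\eps)\times[-C\sqrt\eps,C\sqrt\eps].
\end{equation}
As $(\theta,\eps)\to(\theta^*,0)$, these pairs $(z,e)$ remain bounded and accumulate only on $\Zcal_{\theta^*}$. This settles the case $\Zcal_{\theta^*}=\emptyset$, so we may assume that $d\geq2$.

\emph{A covering estimate.} Fix a compact set $\mathcal W\subset\Zcal_{\theta^*}$ and a small $\delta>0$. Let $H(\delta)$ be the $\Hcal^{d-2}$-measure of the zeros of $\Tcal_{\theta^*}$ within distance $3\delta$ of $\mathcal W$. By (T1), it is finite and tends to $\Hcal^{d-2}(\mathcal W)$ as $\delta\to0$.

Among the above pairs lying within distance $\delta$ of $\mathcal W$, choose a maximal family $(z_l,e_l)$ whose points $z_l$ are $\eps$-separated. The sets $B(z_l,\eps/3)\times(B(e_l,\eps)\cap\mathbb S^{d-1})$ are disjoint, have volume at least $c\eps^{2d-1}$, and satisfy \eqref{e:box} with a larger constant. By (T1) and the coarea formula, their union has volume at most $CH(\delta)\eps^{d+1/2}$ for $(\theta,\eps)$ close to $(\theta^*,0)$, with $C$ independent of $\delta$. The family thus has at most $CH(\delta)\eps^{3/2-d}$ elements.

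Each corresponding point $x$ belongs to one of the sets
\[
X(z_l)+\D X(z_l)B(0,\eps)+B(0,C\eps^2).
\]
These have volume at most $C\eps^{d+1}$, because $|\D X(z_l)e_l|\leq C\eps$. Therefore
\begin{equation}\label{e:cover}
\text{the pairs within distance $\delta$ of $\mathcal W$ contribute at most $CH(\delta)\eps^{5/2}$ to $\mu^0(S^+)$.}
\end{equation}
Choosing $\mathcal W=\Zcal_{\theta^*}$ proves (a).

\emph{Localisation near ordinary cusps.} We now take $\mathcal W=\Zcal'_{\theta^*}$, so that $H(\delta)\to0$ by (T2), and work in the limit of (b). The points $z$ of the remaining pairs accumulate on
\[
\Ccal_\delta:=\{z\ :\ (z,e)\in\Zcal_{\theta^*}\text{ and }\operatorname{dist}((z,e),\mathcal W)\geq\delta\text{ for some }e\}.
\]
These compact sets increase to $\Ccal$ as $\delta\to0$. The second eigenvalue of $\Bs$ is bounded below near $\Ccal_\delta$, so \eqref{e:cover} proves the claim on $S^{(2)}$.

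Fix a small $\alpha>0$. Choose $\zeta\in C_c^0(\R^d,[0,1])$ equal to $1$ near $\Ccal_\delta$, supported where Lemma \ref{l:cusp} and the properties preceding \eqref{e:c} hold for $\theta$ near $\theta^*$. Let $\cc_\zeta$ be the integral \eqref{e:c} with the additional weight $\zeta$, and set
\begin{align*}
Z^+&:=\{z\in\operatorname{supp}\zeta:\ 0\leq a_2\leq(1+\alpha)\eps,\ a_3^2\leq3(1+\alpha)a_2a_4\},\\
Z^-&:=\{z\in\operatorname{supp}\zeta:\ \alpha\eps\leq a_2\leq(1-\alpha)\eps,\ a_3^2\leq3(1-\alpha)a_2a_4\}.
\end{align*}
We apply the coarea formula locally to $(a_2,a_3)$. Since $\int_0^\eps2a\sqrt{3aa_4}\dd a=\frac{4\sqrt3}5\sqrt{a_4}\,\eps^{5/2}$, this gives
\begin{equation}\label{e:coarea}
\lim\ \eps^{-5/2}\int_{Z^\pm}\zeta\,\varrho(X)\,|\det\D X|\dd z=(1+O(\alpha))\,\cc_\zeta.
\end{equation}

\emph{Lower bound.} For $z\in Z^-$, Lemma \ref{l:cusp} shows that $U(z)$ is the only minimiser from $X(z)$. Hence $X$ is injective on $Z^-$. The same lemma shows that every $r$-minimiser lies within $r/(c_\alpha\alpha\eps)=o(\eps)$ of $U(z)$. Thus $X(Z^-)\cap K\subset S^-$, and the area formula yields
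\[
\liminf\eps^{-5/2}\mu^0(S^-)\geq(1-C\alpha)\cc_\zeta.
\]

\emph{Upper bound.} Consider $x\in S^+$ with $z$ close to $\Ccal_\delta$. By (a), the points with $a_2(z)<\alpha\eps$ have mass at most $C(\alpha\eps)^{5/2}$. For the others, we test the $Cr$-minimality of $U(z)$ in \eqref{e:nf} with $k=0$ and $s=-2a_3/a_4=O(\sqrt\eps)$. This gives
\[
s^2\Big(\frac{a_2}2-\frac{a_3^2}{6a_4}\Big)\geq-C|s|^5-Cr|s|=o(\eps^2).
\]
If $a_3^2>3(1+\alpha/2)a_2a_4$, the left-hand side is at most $-c\alpha^3\eps^2$, which is impossible in the limit. Next, by \eqref{e:smin}, the assumption $r=o(\eps^2)$ and the inverse function theorem, we have $x=X(z')$ with $|z'-z|\leq Cr/(\alpha\eps)=o(\eps)$. Then $z'\in Z^+$ and $\zeta(z')=1$. Combining the area formula with \eqref{e:cover} and \eqref{e:coarea}, we find
\[
\limsup\eps^{-5/2}\mu^0(S^+)\leq(1+C\alpha)\cc_\zeta+C\alpha^{5/2}+CH(\delta).
\]
We conclude by letting $\alpha,\delta\to0$, since $S^-\subset S^+$ and $\cc_\zeta\to\cc$. The lower bound and (a) show that $\cc$ is finite.
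\end{proof}

\subsection{Typical fields}

Recall that $M$ is \emph{strictly differentiable} at $\theta$ if, for some bounded operator $M'$, the Lipschitz constant of $M-M'$ on $B(\theta,\delta)$ tends to zero with $\delta$.

\begin{prop}[Transversality for almost every field]\label{p:ae}
Assume that $\kappa$ is rich.
\begin{enumerate}
\item[\textnormal{(a)}] Let $\Acal\subset\FF$ be a finite-dimensional affine space with $\Acal+\Gcal=\Acal$. For almost every $\theta\in\Acal$, hypotheses \textnormal{(T)} hold and $M:\FF\to\FF$ is strictly differentiable at $\theta$.
\item[\textnormal{(b)}] If $\Zcal_\theta\neq\emptyset$, there are arbitrarily small $q\in\Gcal$ such that $\theta+q$ has an ordinary cusp $z$ with $\varrho(X_{\theta+q}(z))>0$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Two perturbations.} Fix $(z,e)\in\Zcal_\theta$. For $g\in\R^d$, write $\D\Xi^{-1}(0,-Y^*g)=(\mathsf Sg,w)$. If $\mathsf Sg=0$, then $Yw=0$ and $\Bs w=-Y^*g$, so that $\langle\Bs w,w\rangle=0$. As $\Bs\geq0$, this forces $Y^*g=0$, and hence $g=0$. Thus $\mathsf S$ is invertible.

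The extremals of $\theta+q$ solve $\Xi_\theta(X,U)=(z,-Y^*\nabla q(z))$. To first order, adding $q$ therefore changes $X(z)$ by $\mathsf S\nabla q(z)$. If $\nabla q(z)=0$, it leaves this extremal unchanged and changes $\D X(z)e$ by $\mathsf S\D^2q(z)e$. If moreover $\D^2q(z)=0$, it only changes the last component of $\Tcal$, by $\D^3q(z)[e,e,e]$. Since $\Gcal$ realises all $3$-jets at $z$,
\begin{equation}\label{e:subm}
q\in\Gcal\mapsto\big(X_{\theta+q}(z),\Tcal_{\theta+q}(z,e)\big)\quad\text{is a submersion at }q=0.
\end{equation}

Consider next
\[
q_{z,e}(y):=e^{-|y|^2}\big(|y-z|^2-\langle y-z,e\rangle^2+|y-z|^4\big).
\]
The quantities $\nabla q_{z,e}$, $\D^2q_{z,e}\,e$ and $\D^3q_{z,e}[e,e,e]$ vanish at $z$. Adding any multiple of $q_{z,e}$ thus preserves the extremal ending at $z$ and the equation $\Tcal(z,e)=0$. We claim that
\begin{equation}\label{e:push}
(z,e)\in\Zcal_\theta\text{ and }s>0\quad\Longrightarrow\quad z\text{ is an ordinary cusp of }\theta+sq_{z,e}.
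\end{equation}
Indeed, $q_{z,e}>0$ away from $z$, so every minimiser for the new field ends at $z$ and equals $U(z)$. The new kernel is $\{w\in\ker\Bs:Yw\in\R e\}$, which is a line. Along the curve $k=0$ in \eqref{e:nf}, the old cost does not decrease and the added term grows at least quartically, so $a_4>0$.

Part (b) follows by applying \eqref{e:push}, then \eqref{e:subm} to move $X(z)$ into $\{\varrho>0\}$ while keeping $\Tcal=0$, and finally Lemma \ref{l:cusp}.

\emph{Hypotheses \textnormal{(T)}.} Let $\mathcal N$ be the set of $(\theta,z,e)\in\Acal\times\R^d\times\mathbb S^{d-1}$ at which $\Tcal=0$ and $\partial_\theta\Tcal$ is onto. It is a manifold of dimension $\dim\Acal+d-2$, and it contains every set $\{\theta\}\times\Zcal_\theta$ by \eqref{e:subm}. Sard's Theorem, applied to the projection $\mathcal N\to\Acal$, gives (T1) for almost every $\theta$.

The non-vanishing vector field $(q_{z,e},0,0)$ is tangent to $\mathcal N$. By \eqref{e:push}, each of its orbits meets the closed set $\{(\theta,z,e):(z,e)\in\Zcal'_\theta\}$ at most once. This set is therefore negligible in $\mathcal N$, and the coarea formula gives (T2) for almost every $\theta$.

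\emph{Strict differentiability.} Let $\Sigma_\theta$ be the set of $x\in K$ which are conjugate or have at least three minimisers. Three distinct non-degenerate extremals from one point extend to branches which are smooth in $(x,\theta)$, with costs $V^1,V^2,V^3$. Their final points $z_j$ are distinct, and the derivative of $V^j$ in the direction $q$ is $q(z_j)$. Hence $(V^1-V^2,V^1-V^3)$ is a submersion in $\theta$. By Sard's Theorem, its zero set in $x$ has codimension two for almost every $\theta$. Countably many such triples of branches cover all cases. Together with (T1), this shows that $\Hcal^{d-1}(\Sigma_\theta)=0$, and so $\nu_\theta(\Sigma_\theta)=0$, for almost every $\theta\in\Acal$.

Fix such a $\theta$ and $x\in K\setminus\Sigma_\theta$. By compactness of minimisers, all minimisers for $(x',\theta')\in\R^d\times\FF$ near $(x,\theta)$ lie on one or two smooth non-degenerate branches. In particular, $\Sigma_\theta$ is compact. When there are two branches, \eqref{e:obs} gives $\nabla_xV^1\neq\nabla_xV^2$, so $\{V^1=V^2\}$ is locally a graph depending smoothly on $\theta'$.

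Let $\zeta:\R^d\to[0,1]$ be continuous, equal to $0$ near $\Sigma_\theta$ and to $1$ outside $\Sigma_\theta+B(0,\delta)$. By a partition of unity and Leibniz's rule, $\theta'\mapsto\int\zeta\,G(x,u_{\theta'})\dd\mu^0$ is $C^1$ near $\theta$. By \eqref{e:L1} and the weak continuity of $\nu_{\theta'}$, its difference with $M$ has Lipschitz constant at most $C\nu_\theta(\Sigma_\theta+B(0,2\delta))+\delta$ on a neighbourhood of $\theta$. This bound tends to zero with $\delta$. The derivatives at $\theta$ of these $C^1$ maps therefore converge, and their limit is the strict derivative of $M$.
\end{proof}

\section{The mean-field problem and its stability}\label{s:mf}

In this section, we introduce the limit problem and hypothesis (S). We use the formulation
\[
(\Pcal)\qquad\min_\eta\ J(\eta):=\int\tfrac12|u|^2\dd\eta+\BPhi(m(\eta)),\qquad m(\eta):=\int G\dd\eta,
\]
where $\eta$ ranges over the probability measures on $K\times\UU$ with first marginal $\mu^0$. See \cite{CLOS} for its relation to the formulation by continuity equations.

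For $\xi\in\FF$, the \emph{tilted} cost $J+\langle\xi,m(\cdot)\rangle$ has a minimiser $\eta$, by the direct method in the weak topology of $\UU$. Differentiating along segments of measures shows that $\eta$ minimises $\int I_\theta\dd\eta$ for $\theta=\xi+\nabla\BPhi(m(\eta))$, which we call its field. By Lemma \ref{l:diam},
\begin{equation}\label{e:fix}
\eta=\eta_\theta:=(\Id,u_\theta)_\#\mu^0\qquad\text{and}\qquad\Psi(\theta):=\theta-\nabla\BPhi(M(\theta))=\xi.
\end{equation}

\begin{hypS}
Problem $(\Pcal)$ has a unique solution $\eta^*$, with field $\theta^*$, and $|\Psi(\theta)-\Psi(\theta')|\geq c|\theta-\theta'|$ for all $\theta,\theta'$ in a neighbourhood of $\theta^*$.
\end{hypS}

Given a solution $\eta^*$, let $m^*:=m(\eta^*)$. Let $A:=\D^2\BPhi(m^*)$ be the operator of multiplication by $\D^2\Lambda(t,m^*(t))$ and $\D^2\Phi(m_T^*)$. Then
\begin{equation}\label{e:lin}
|\nabla\BPhi(m)-\nabla\BPhi(m')-A(m-m')|\leq C\big(\|m-m^*\|_\infty+\|m'-m^*\|_\infty\big)|m-m'|.
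\end{equation}
We also set
\[
\Rcal_\theta(\eta):=\int\big(I_\theta(x,u)-V_\theta(x)\big)\dd\eta,\qquad\Dcal(m,m'):=\BPhi(m)-\BPhi(m')-\langle\nabla\BPhi(m'),m-m'\rangle.
\]
We have $|\Dcal(m,m')|\leq C|m-m'|^2$, and a direct computation gives
\begin{equation}\label{e:breg}
J(\eta)-J(\eta_\theta)+\langle\Psi(\theta),m(\eta)-M(\theta)\rangle=\Rcal_\theta(\eta)+\Dcal(m(\eta),M(\theta)).
\end{equation}
By Ekeland's principle and Lemma \ref{l:diam}, $\int|u-u_\theta(x)|\dd\eta\leq\Rcal_\theta(\eta)/r+Cr$ for every $r>0$. Optimising in $r$, we obtain
\begin{equation}\label{e:regret}
c\,\|m(\eta)-M(\theta)\|^2_\infty\leq\Big(\int|u-u_\theta(x)|\dd\eta\Big)^2\leq C\,\Rcal_\theta(\eta).
\end{equation}

\begin{lem}[Stability and quadratic growth]\label{l:S}
Consider the condition
\begin{equation}\label{e:Q}
J(\eta)-J(\eta^*)\geq c|m(\eta)-m^*|^2\qquad\text{for all admissible }\eta.
\end{equation}
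\begin{enumerate}
\item[\textnormal{(a)}] Hypothesis \textnormal{(S)} implies \eqref{e:Q}. The converse holds if $M$ is strictly differentiable at $\theta^*$.
\item[\textnormal{(b)}] The costs satisfying \textnormal{(S)} form an open set, on which $\theta^*$ is continuous. Under \textnormal{(S)}, each $\theta$ near $\theta^*$ is the optimal field of the problem tilted by $\Psi(\theta)$.
\item[\textnormal{(c)}] If $L(t,\cdot)$ and $\varphi$ are convex for the linear interpolation of measures, then \textnormal{(S)} holds.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Assume (S). By compactness and uniqueness, the fields $\theta$ of the tilted minimisers tend to $\theta^*$ as $\xi\to0$. Then \eqref{e:fix} and (S) give $|M(\theta)-m^*|\leq C|\xi|$. Hence, for all $\eta$ and all small $\xi$,
\[
J(\eta)+\langle\xi,m(\eta)-m^*\rangle\geq J(\eta^*)-C|\xi|^2.
\]
Taking $\xi=-s(m(\eta)-m^*)$, with $s>0$ small and fixed, proves \eqref{e:Q}.

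Conversely, \eqref{e:Q} and \eqref{e:fix} give uniqueness. Let $M'$ be the strict derivative of $M$ at $\theta^*$, and let $\vartheta\in\FF$. Since $M$ is the gradient of $\int V_\theta\dd\mu^0$, we have $\Rcal_{\theta^*}(\eta_{\theta^*+s\vartheta})=-\frac{s^2}2\langle\vartheta,M'\vartheta\rangle+o(s^2)$. Thus \eqref{e:breg} and \eqref{e:Q} yield
\[
-\langle\Psi'\vartheta,M'\vartheta\rangle\geq2c|M'\vartheta|^2,\qquad\Psi':=\Id-AM'.
\]
It follows that $|M'\vartheta|\leq C|\Psi'\vartheta|$, and then that $|\vartheta|\leq C|\Psi'\vartheta|$. By \eqref{e:lin}, $\Psi'$ is the strict derivative of $\Psi$ at $\theta^*$, and (S) follows.

(b) A small $C^2$ perturbation of $(\Lambda,\Phi)$ changes $\Psi$ by a map with small Lipschitz constant, so the inequality in (S) persists. By \eqref{e:Q}, the fields of all perturbed solutions are close to $\theta^*$, and they coincide by injectivity. Injectivity also gives the claim on tilts.

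(c) The gradient $\nabla\BPhi$ is monotone on the set of moments. By \eqref{e:regret},
\[
-\langle\Psi(\theta)-\Psi(\theta'),M(\theta)-M(\theta')\rangle\geq\Rcal_\theta(\eta_{\theta'})+\Rcal_{\theta'}(\eta_\theta)\geq c|M(\theta)-M(\theta')|^2.
\]
Hence $|M(\theta)-M(\theta')|$, and therefore $|\theta-\theta'|$, are bounded by $C|\Psi(\theta)-\Psi(\theta')|$. Uniqueness follows from \eqref{e:fix}.
\end{proof}

\section{Proofs of Theorem \ref{t:1}, Theorem \ref{t:2} and Theorem \ref{t:3}}\label{s:proofs}

\subsection{A trace estimate and proof of Theorem \ref{t:1}}

Let $\Jcal(\xb,\ub):=NJ_N(\ub)$ and $\mathcal V(\xb):=\min_{\ub}\Jcal(\xb,\ub)$. In this subsection, products of spaces carry their unnormalised $\ell^2$-norms, for which $\D_{\ub}^2\Jcal=Q_N$ at the optimum. By \eqref{e:JN}, we have $|\nabla_{x_i}\Jcal|\leq C_2$ and $\|\D^2\Jcal\|\leq C_2$, with $C_2$ independent of $N$. Thus $\mathcal V$ is $C_2$-semiconcave, and $C_2$-Lipschitz in each $x_i$.

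The gradients of $\Jcal$ are given by $N$ copies of \eqref{e:ham}, coupled through $\theta(t)=\nabla\Lambda(t,\frac1N\sum_j\kappa(\gamma_j(t)))$. The costates are bounded, so this system is Lipschitz for the $\ell^2$-norm, uniformly in $N$. Hence \eqref{e:obs} holds for $\Jcal$ with a constant $C_3\geq1$ independent of $N$. In particular, the optimum is unique wherever $\mathcal V$ is differentiable. Differentiating this inequality, we get
\begin{equation}\label{e:obsN}
|\wb|\leq C_3\big(|W\wb|+|Q_N\wb|\big),\qquad W:=\D_{\ub}\nabla_{\xb}\Jcal.
\end{equation}

By Alexandrov's Theorem, $\mathcal V$ has a second-order expansion at almost every $\xb$. At such a point, put $\Pi:=C_2\Id-\D^2\mathcal V(\xb)$. The function $\Jcal-\mathcal V$ is non-negative and vanishes at the optimum, so
\[
\langle\Pi\boldsymbol y,\boldsymbol y\rangle+2\langle W\wb,\boldsymbol y\rangle+\langle Q_N\wb,\wb\rangle\geq0\qquad\text{for all }(\boldsymbol y,\wb).
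\]
If $Q_N\wb=0$, this forces $W\wb=0$, and then $\wb=0$ by \eqref{e:obsN}. Hence $\rho_N>0$, and minimising in $\wb$ gives $WQ_N^{-1}W^*\leq\Pi$.

Set $\eps_0:=1/(2C_3)$. By \eqref{e:obsN}, every unit eigenvector of $Q_N$ with eigenvalue at most $\eps_0$ satisfies $|W\wb|\geq\eps_0$. Taking traces, we obtain
\[
\eps_0^2\,\eps^{-1}n_N(\eps)\leq\operatorname{tr}\Pi=\sum_{i=1}^N\big(dC_2-\Delta_{x_i}\mathcal V\big)\qquad\text{for }\eps\leq\eps_0.
\]
When the other initial positions are fixed, the $i$-th term is the density of the absolutely continuous part of a positive measure on $\R^d$. As in \eqref{e:nu}, this measure has mass at most $C$ on $K$. Each term thus has expectation at most $C\sup\varrho$, and Theorem \ref{t:1} follows. \qed

\subsection{Decoupling of the agents and proof of Theorem \ref{t:2}}

The proof has three steps. We first show that the optimal field is almost independent of any fixed number of agents. We then count the agents whose own second variation is small. Finally, we show that the interaction part of $Q_N$ does not affect the lowest eigenvalues at leading order.

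Let $(u_i)$ be the solution of $(\Pcal_N)$, and put
\[
m_N:=\frac1N\sum_{i=1}^NG(x_i,u_i),\qquad\theta_N:=\nabla\BPhi(m_N),\qquad\Bs_i:=\Bs_{\theta_N}(x_i,u_i),\qquad\lambda_i:=\lambda_{\theta_N}(x_i,u_i).
\]
Replacing $u_i$ by any $u\in\UU$ in \eqref{e:JN} shows that $I_{\theta_N}(x_i,u_i)\leq I_{\theta_N}(x_i,u)+\frac CN|G(x_i,u)-G(x_i,u_i)|^2$. As $G$ is bounded and Lipschitz,
\begin{equation}\label{e:agent}
u_i\text{ is an extremal of }I_{\theta_N}(x_i,\cdot)\qquad\text{and}\qquad u_i\in\Ucal_{\theta_N}^{C/N}(x_i).
\end{equation}
We say that events hold \emph{with overwhelming probability} if their complements have probability $O(N^{-p})$ for every $p$.

\paragraph*{Step 1: Stability of the optimal field under resampling.}

For each $\delta>0$, we have with overwhelming probability
\begin{equation}\label{e:cons}
|\theta_N-\theta^*|+\|m_N-m^*\|_\infty\leq\delta.
\end{equation}
Indeed, the measures $\frac1N\sum_i\delta_{(x_i,u_i)}$ are carried by the product of $K$ and a fixed weakly compact ball. On this set, $G$ is continuous and $|u|^2$ is lower semicontinuous. Moreover, the curves $m_N(\cdot)$ are uniformly Lipschitz. Since $\eta^*$ is unique, a compactness argument gives $\delta'>0$ such that \eqref{e:cons} holds whenever $W_1(\mu_N(0),\mu^0)\leq\delta'$ and $\min J_N\leq J(\eta^*)+\delta'$, where $W_1$ is the Wasserstein distance. Both conditions hold with overwhelming probability by \eqref{e:bern}. For the first, use a finite net of Lipschitz test functions. For the second, use the competitors $u_{\theta^*}(x_i)$.

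\begin{prop}[Resampling estimate]\label{p:res}
Fix $k\geq1$. Let $m_N'$ and $\theta_N'$ correspond to the sample in which $x_1,\dots,x_k$ are replaced by independent copies. With overwhelming probability, $|\theta_N-\theta_N'|\leq Cr_N$, where $r_N:=N^{-9/10}$.
\end{prop}

\begin{proof}
We first build a small net for the possible fields. By repeated differentiation of \eqref{e:ham}, the optimal trajectories are bounded in each $C^j([0,T])$, uniformly in $N$ and in the sample. Piecewise Taylor approximation on cubes of side $h$ shows that, on any fixed ball, $\kappa$ is within $C_jh^j$ of a subspace of $\VV$ of dimension at most $C_jh^{-d}$. Approximating in time as well, we find that all possible values of $m_N$ lie within $C_jh^j$ of a subspace of $\FF$ of dimension at most $C_jh^{-d-1}$. We take $j$ large and $h^j$ a small multiple of $r_N$. For $N$ large, the possible values of $\theta_N$ then have a deterministic $r_N$-net $\Theta_N$ with at most $\exp(N^{1/20})$ elements.

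Write $\Gamma_\theta(x):=G(x,u_\theta(x))$ and $P_Nf:=\frac1N\sum_if(x_i)$. By \eqref{e:transfer} and \eqref{e:agent}, there is $C_4$ such that $u_i\in\Ucal_\theta^{C_4r_N}(x_i)$ whenever $|\theta-\theta_N|\leq r_N$. By Lemma \ref{l:diam}, the functions $\omega_\theta^{C_4r_N}$ and $\Gamma_\theta-\Gamma_{\theta'}$ are bounded, with second moments at most $Cr_N$ and $C|\theta-\theta'|$ respectively. By \eqref{e:bern}, each of the inequalities
\[
P_N\omega_\theta^{C_4r_N}\leq Cr_N,\qquad\big|P_N(\Gamma_\theta-\Gamma_{\theta'})-M(\theta)+M(\theta')\big|\leq\sqrt{r_N|\theta-\theta'|}+r_N
\]
fails with probability at most $2\exp(-cN^{1/10})$. With overwhelming probability, they hold for all $\theta,\theta'\in\Theta_N$.

Choose $\theta,\theta'\in\Theta_N$ within $r_N$ of $\theta_N,\theta'_N$. The first inequality gives $m_N=P_N\Gamma_\theta+O(r_N)$. It also gives $m_N'=P_N\Gamma_{\theta'}+O(r_N)$, since the resampled agents contribute $O(k/N)$. Setting $s:=|\theta_N-\theta_N'|$, the second inequality yields
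\[
\big|m_N-m_N'-M(\theta_N)+M(\theta'_N)\big|\leq C\big(\sqrt{r_Ns}+r_N\big).
\]
Observe now that
\[
\Psi(\theta_N)-\Psi(\theta_N')=\big[\nabla\BPhi(m_N)-\nabla\BPhi(m_N')\big]-\big[\nabla\BPhi(M(\theta_N))-\nabla\BPhi(M(\theta'_N))\big].
\]
We apply \eqref{e:lin} to both brackets, using \eqref{e:cons} for both samples. By (S), this gives
\[
cs\leq C\delta s+C(\sqrt{r_Ns}+r_N).
\]
For $\delta$ small, it follows that $s\leq Cr_N$.
\end{proof}

\paragraph*{Step 2: Counting the nearly degenerate agents.}

With overwhelming probability, Proposition \ref{p:res} gives $u_i\in\Ucal^{Cr_N}_{\theta'_N}(x_i)$ and $|\lambda_i-\lambda_{\theta_N'}(x_i,u_i)|\leq Cr_N$. On this event,
\[
x_i\in S^-(\theta_N',Cr_N,\eps-Cr_N)\quad\Longrightarrow\quad\lambda_i\leq\eps\quad\Longrightarrow\quad x_i\in S^+(\theta_N',Cr_N,\eps+Cr_N).
\]
The field $\theta_N'$ is independent of $x_1,\dots,x_k$ and satisfies \eqref{e:cons}. We condition on it and apply Proposition \ref{p:vol}, noting that $r_N=o(\eps^2)$ for $\eps\geq N^{-3/7}$. For $N$ large, we obtain
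\begin{equation}\label{e:one}
\PP(\lambda_1\leq\eps)\leq C\eps^{5/2}\qquad\text{for all }\eps\geq N^{-3/7}.
\end{equation}
For any sequences $\eps_1,\dots,\eps_k\geq N^{-3/7}$ tending to zero, we also obtain
\begin{equation}\label{e:many}
\PP(\lambda_1\leq\eps_1,\dots,\lambda_k\leq\eps_k)=(\cc^k+o(1))\prod_{j=1}^k\eps_j^{5/2}.
\end{equation}

By exchangeability and inclusion--exclusion, \eqref{e:many} determines the limits of all joint factorial moments of the numbers of points $N^{2/5}\lambda_i$ in disjoint intervals. They are those of a Poisson process with mean function $\cc s^{5/2}$. The method of moments then proves Theorem \ref{t:2}(b) with $\#\{i:\lambda_i\leq\eps\}$ in place of $n_N(\eps)$. The cases $k=1,2$ and Chebyshev's inequality prove the analogue of (c).

Let $\tilde n_N(\eps)$ be the number of eigenvalues $\leq\eps$ of $\bigoplus_i\Bs_i$. Each $\Bs_i$ has boundedly many eigenvalues below $1/2$. The same conditioning, with the estimate on $S^{(2)}$, shows that $\tilde n_N(\eps)-\#\{i:\lambda_i\leq\eps\}$ has expectation $o(N\eps^{5/2})$. Thus (b) and (c) hold for $\tilde n_N$.

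By \eqref{e:one}, we also have $\min_i\lambda_i>N^{-3/7}$ with probability tending to one. A dyadic decomposition gives
\begin{equation}\label{e:inv}
\EE\Big[\frac1N\sum_{i=1}^N\lambda_i^{-1}\mathbf 1_{\{N^{-3/7}<\lambda_i\leq\delta\}}\Big]\leq C\delta^{3/2}\qquad\text{for all }\delta\in(0,1].
\end{equation}

\paragraph*{Step 3: The interaction part of the second variation.}

Put $G_i:=\D_uG(x_i,u_i)$ and $A_N:=\D^2\BPhi(m_N)$. By \eqref{e:JN},
\[
\langle Q_N\wb,\wb\rangle_N=\bs_N(\wb)+\langle A_N\Gs_N\wb,\Gs_N\wb\rangle,\qquad\bs_N(\wb):=\frac1N\sum_i\langle\Bs_iw_i,w_i\rangle,\qquad\Gs_N\wb:=\frac1N\sum_iG_iw_i.
\]

\begin{lem}[Coercivity on the non-degenerate agents]\label{l:stiff}
There is $c_*\in(0,1/2)$ such that, for each $\delta\in(0,1)$, the following holds almost surely for $N$ large. If $w_i=0$ whenever $\lambda_i<\delta$, then $\langle Q_N\wb,\wb\rangle_N\geq c_*\bs_N(\wb)$.
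\end{lem}

\begin{proof}
Evaluate $\Bs=\Bs_{\theta^*}$ and $\D_uG$ at $(x,u_{\theta^*}(x))$. For $w\in L^2(\mu^0,\UU)$, put $\bs(w):=\int\langle\Bs w,w\rangle\dd\mu^0$ and $\Gs w:=\int\D_uG\,w\dd\mu^0$. Applying \eqref{e:Q} to the controls $u_{\theta^*}+sw$ and letting $s\to0$, we find
\[
\bs(w)+\langle A\Gs w,\Gs w\rangle\geq2c|\Gs w|^2
\]
for bounded $w$, and then for all $w$ by density. As $A$ is bounded, there is $c_*\in(0,1/2)$ such that
\[
(1-2c_*)\bs(w)+\langle A\Gs w,\Gs w\rangle\geq0.
\]
This remains true if $\Bs$ is replaced by $\Bs^\delta:=\max(\Bs,\delta)$, defined by functional calculus. By the polar decomposition of $\Gs(\Bs^\delta)^{-1/2}$, the resulting inequality is equivalent to
\[
(1-2c_*)\Id+\chi^{1/2}A\chi^{1/2}\geq0,\qquad\chi:=\int\D_uG\,(\Bs^\delta)^{-1}\D_uG^*\dd\mu^0.
\]

By \eqref{e:cons} and the Borel--Cantelli Lemma, $\theta_N\to\theta^*$ and $A_N\to A$ in norm almost surely. For each fixed $r>0$, we then have $|u_i-u_{\theta^*}(x_i)|\leq\omega^r_{\theta^*}(x_i)$ for all $i$ when $N$ is large. Hence $\frac1N\sum_i|u_i-u_{\theta^*}(x_i)|\to0$ almost surely. Uniform continuity and the strong law of large numbers, in the separable space of compact operators on $\FF$, give
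\[
\chi_N:=\frac1N\sum_iG_i(\Bs_i^\delta)^{-1}G_i^*\longrightarrow\chi\qquad\text{in norm}.
\]
Thus $(1-c_*)\Id+\chi_N^{1/2}A_N\chi_N^{1/2}\geq0$ for $N$ large. The same equivalence concludes the proof, since $\Bs_i^\delta=\Bs_i$ when $\lambda_i\geq\delta$.
\end{proof}

Suppose that $K$ contains no conjugate point. By \eqref{e:agent}, \eqref{e:cons} and Proposition \ref{p:vol}(a), almost surely $\min_i\lambda_i>\delta_0$ for $N$ large. Then $\rho_N\geq c_*\delta_0$ by Lemma \ref{l:stiff}. Since each $\rho_N$ is almost surely positive by Theorem \ref{t:1}, this proves Theorem \ref{t:2}(a).

In general, write $\wb=\wb'+\wb''$, where $\wb'$ is supported on $\{i:\lambda_i<\delta\}$ and $\wb''$ on the complement. When all $\lambda_i$ are positive, the Cauchy--Schwarz inequality gives
\[
|\Gs_N\wb'|^2\leq C\sigma\,\bs_N(\wb'),\qquad|\Gs_N\wb''|^2\leq C\tau\,\bs_N(\wb''),\qquad\sigma:=\frac1N\sum_{\lambda_i<\delta}\frac1{\lambda_i},\qquad\tau:=\frac1N\sum_i\frac1{\lambda_i}.
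\]
With Lemma \ref{l:stiff} and the inequality $\sigma\leq\tau$, this yields
\begin{align*}
\langle Q_N\wb,\wb\rangle_N&\geq(1-C\sqrt{\sigma\tau})\,\bs_N(\wb')+(c_*-C\sqrt{\sigma\tau})\,\bs_N(\wb''),\\
\langle Q_N\wb',\wb'\rangle_N&\leq(1+C\sqrt{\sigma\tau})\,\bs_N(\wb').
\end{align*}
Fix $\alpha\in(0,c_*/2)$. By \eqref{e:inv} and Markov's inequality, we can choose $\delta$ so that, for $N$ large, these bounds hold with $C\sqrt{\sigma\tau}\leq\alpha$ on an event of probability at least $1-\alpha$. Since $\bs_N(\wb'')\geq\delta|\wb''|_N^2$, the min-max principle gives on this event
\[
\tilde n_N\Big(\frac\eps{1+\alpha}\Big)\leq n_N(\eps)\leq\tilde n_N\Big(\frac\eps{1-\alpha}\Big)\qquad\text{for all }\eps<c_*\delta/2.
\]
As $\alpha$ is arbitrary, parts (b) and (c) follow from Step 2. \qed

\subsection{Finite-dimensional reduction and proof of Theorem \ref{t:3}}

Proposition \ref{p:ae} provides many good fields. We must show that one of them is globally optimal for a nearby cost.

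\begin{prop}[Density of stable and transversal problems]\label{p:dense}
If $\kappa$ is rich, the costs which satisfy \textnormal{(S)} and whose optimal field satisfies \textnormal{(T)} are dense.
\end{prop}

\begin{proof}
Let $\eta^*$ be a solution of $(\Pcal)$. By \eqref{e:ham}, $m^*$ and $\theta^*$ are smooth in time, and $M$ maps bounded sets of $C^\infty([0,T],\VV)\times\VV$ to bounded sets of this space. By interpolation,
\begin{equation}\label{e:smalltilt}
\Psi(\theta)\to0\text{ in }C^\infty\quad\text{as }\theta\to\theta^*\text{ in a finite-dimensional affine space of smooth fields}.
\end{equation}
Fix a small $\delta>0$. After adding $\delta|m-m^*|^2$ to $\BPhi$, we may assume that \eqref{e:Q} holds with constant $\delta$. Combining this with \eqref{e:breg} and $\Dcal(m,m^*)\geq-C|m-m^*|^2$, we get
\begin{equation}\label{e:slack}
\Rcal_{\theta^*}(\eta)+\Dcal(m(\eta),m^*)\geq c_\delta\Rcal_{\theta^*}(\eta).
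\end{equation}
All auxiliary costs below have gradients bounded by a fixed $R$. By \eqref{e:fix}, it suffices to test their optimality against the measures $\eta_{\theta'}$ with $|\theta'|\leq R$, whose controls lie in a fixed ball of $\UU$.

Let $\eps>0$. By the Arzel\`a--Ascoli Theorem, there is a finite-rank orthogonal projection $P$ of $\FF$ such that $\|(\Id-P)\D_uG(x,u)\|\leq\eps$ for $x\in K$ and $u$ in that ball. We choose its range to consist of smooth fields and to contain all $(0,h_q)$ with $q\in\Gcal$. Define
\[
\BPhi_P(m):=\BPhi\big(m^*+P(m-m^*)\big)+\langle\theta^*,(\Id-P)(m-m^*)\rangle,
\]
and let $\Dcal_P$ and $\Psi_P$ be the associated maps. The gradient of $\BPhi_P$ takes values in $\Acal:=\theta^*+\operatorname{ran}P$, and equals $\theta^*$ at $m^*$.

Take $m=M(\theta')$ and $m'=M(\theta)$, and put $\ell:=\int|u_{\theta'}-u_\theta|\dd\mu^0$. Then $\|m-m'\|_\infty\leq C\ell$ and $|(\Id-P)(m-m')|\leq\eps\ell$. Every $\tilde m$ on the segment $[m,m']$ satisfies $|(\Id-P)(\tilde m-m^*)|\leq C\eps$. We write $\Dcal$ and $\Dcal_P$ as integrals of second derivatives, and use the boundedness of the third derivatives of $\Lambda$ and $\Phi$. With \eqref{e:regret}, this gives
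\begin{equation}\label{e:DP}
\begin{aligned}
|\Dcal_P(m,m')-\Dcal(m,m')|&\leq C|m-m'|\,|(\Id-P)(m-m')|+C\|m-m'\|_\infty^2\sup_{\tilde m}|(\Id-P)(\tilde m-m^*)|\\
&\leq C\eps\,\Rcal_\theta(\eta_{\theta'}).
\end{aligned}
\end{equation}

For $\eps$ small, \eqref{e:slack} and \eqref{e:DP} show that $\eta^*$ is the only solution for the cost $\BPhi_P$. Tilt this cost by $\xi\in\operatorname{ran}P$. Its optimal fields $\theta$ lie in $\Acal$, satisfy $\Psi_P(\theta)=\xi$, and tend to $\theta^*$ as $\xi\to0$. The map $\Psi_P:\Acal\to\operatorname{ran}P$ is locally Lipschitz between spaces of equal finite dimension, so it preserves negligible sets. We can therefore take $\xi$ arbitrarily small such that $\theta$ satisfies the conclusions of Proposition \ref{p:ae}(a).

By \eqref{e:breg}, the optimality of $\eta_\theta$ reads $\Rcal_\theta+\Dcal_P\geq0$. By \eqref{e:DP}, this implies $(1+C\eps)\Rcal_\theta+\Dcal\geq0$, and hence
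\[
\Rcal_\theta(\eta_{\theta'})+\Dcal(M(\theta'),M(\theta))\geq-C\eps|M(\theta')-M(\theta)|^2.
\]
If $C\eps\leq\delta$, then $\eta_\theta$ is optimal for the cost $\BPhi(m)+\langle\Psi(\theta),m\rangle+\delta|m-M(\theta)|^2$, and its field is $\theta$. Doubling the last term gives \eqref{e:Q}, so (S) holds by Lemma \ref{l:S}(a). By \eqref{e:smalltilt}, the total perturbation is arbitrarily small if we choose $\delta$, $\eps$ and $\xi$ in this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3}]
For $j\geq1$, let $\mathcal O_j$ be the set of costs satisfying (S) and (T1) for which $\Zcal'_{\theta^*}$ is covered by finitely many open balls with radii satisfying $\sum_lr_l^{d-2}<1/j$. This set is open, by Lemma \ref{l:S}(b) and the upper semicontinuity of $\Zcal_\theta$ and $\Zcal'_\theta$. It is dense by Proposition \ref{p:dense}.

Let $\mathcal O_0$ be the set of costs satisfying (S) and (T1) for which either $\Zcal_{\theta^*}=\emptyset$, or some ordinary cusp satisfies $\varrho(X(z))>0$. Such a cusp persists under perturbations, by Lemma \ref{l:cusp} and the implicit function theorem applied to $(a_2,a_3)$. Hence $\mathcal O_0$ is open. To see that it is dense, take a cost in $\mathcal O_1$ with $\Zcal_{\theta^*}\neq\emptyset$ and tilt it by $\Psi(\theta^*+q)$, with $q$ given by Proposition \ref{p:ae}(b). This tilt is small by \eqref{e:smalltilt}, and the new optimal field is $\theta^*+q$ by Lemma \ref{l:S}(b).

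The set $\bigcap_{j\geq0}\mathcal O_j$ has the required properties. For $d=1$, (T1) excludes conjugate points. The last assertion of the theorem is Proposition \ref{p:ex2} below.
\end{proof}

\section{Sharpness and examples}\label{s:ex}

In this section, we take $T=1$, $v=0$, $L=0$ and $\varphi(\mu)=\int g\dd\mu$ with $g\in C_b^\infty(\R^d)$, and we assume that $\varrho(0)>0$. We may use any rich $\kappa$ having $g$ as a component. Put $F(y):=\frac12|y|^2+g(y)$. The extremals are the constant controls $U(z)=-\nabla g(z)$, with $X(z)=\nabla F(z)$. Such a control is optimal exactly when $z$ minimises $F-\langle X(z),\cdot\rangle$. The operator $\Bs$ acts as $\D^2F(z)$ on constant controls, and as the identity on their orthogonal complement.

\begin{prop}[Optimality of the exponent in Theorem \ref{t:1}]\label{p:ex1}
Let $d=1$ and $k\geq2$. There is $g$ such that $N^{1-1/(2k-1)}\rho_N$ converges in law to a positive finite random variable.
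\end{prop}

\begin{proof}
Choose $F$ even, equal to $y^{2k}$ near $0$, with $F''>0$ elsewhere and $F'(y)=y$ for $|y|$ large. Near $0$, we have $F''(z)=C|X(z)|^{(2k-2)/(2k-1)}$. The claim follows because $N\min_i|x_i|$ converges to an exponential law of parameter $2\varrho(0)$.
\end{proof}

\begin{prop}[A stable loss of coercivity]\label{p:ex2}
Let $d\geq2$. Take $F$ positive away from $0$, equal to $\frac12|y|^2$ for $|y|$ large, and given near $0$ by
\[
F(y)=\tfrac18y_1^4+\tfrac12\big(y_2+\tfrac12y_1^2\big)^2+\tfrac12\textstyle\sum_{j\geq3}y_j^2.
\]
If $K$ lies in a small enough ball around $0$, then \textnormal{(S)}, \textnormal{(T)} and $\cc>0$ hold for this cost and for all nearby costs, including interacting ones. For $d=2$, the unperturbed problem satisfies
\[
\lim_{N\to+\infty}\PP\big(N^{2/5}\rho_N>s\big)=\exp\big(-\tfrac45\varrho(0)s^{5/2}\big).
\]
\end{prop}

\begin{proof}
Hypothesis (S) holds by Lemma \ref{l:S}(c). The point $z=0$ is an ordinary cusp, with $a_4=6-3=3$. At $z=0$ and $e=(1,0,\dots,0)$, a direct computation gives
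\[
\D\Tcal(\dot z,\dot e)=(\dot z_2,\ \dot z_1+\dot e_2,\ \dot e_3,\dots,\dot e_d,\ 3\dot z_1),
\]
which is onto. When $K$ is small, $\Zcal_{\theta^*}$ lies close to $(0,\pm e)$. Hence (T1) holds, $\Zcal'_{\theta^*}=\emptyset$ by Lemma \ref{l:cusp}, and $\cc>0$. These conditions are open, as in the proof of Theorem \ref{t:3}. For $d=2$, the origin is the only cusp, with $\nabla a_2=\nabla\det\D X=(0,1)$ and $\nabla a_3=(3,0)$. Formula \eqref{e:c} then gives $\cc=\frac45\varrho(0)$.
\end{proof}

In the example of \cite[Section 6]{BR}, uniform coercivity and Lipschitz regularity have the same threshold. In general, coercivity excludes conjugate points but allows distinct minimisers from one initial point.

\begin{prop}[Uniform coercivity without Lipschitz regularity]\label{p:ex3}
Let $d=1$, $g(y)=\frac\pi2\cos y$ and $K\subset(-\pi,\pi)$. Then $\rho_N=1$ at every optimum, for every $N$ and all initial positions in $K$. However, no feedback which is Lipschitz in space, uniformly in time, is optimal for the mean-field problem.
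\end{prop}

\begin{proof}
The function $F'(y)=y-\frac\pi2\sin y$ is negative on $(0,\frac\pi2)$, increases from $0$ to $\pi$ on $[\frac\pi2,\pi]$, and exceeds $\pi$ afterwards. Since $F$ is even, the optimal final points satisfy $\frac\pi2\leq|z|<\pi$, and they have the sign of $x$ when $x\neq0$. At these points $F''(z)\geq1$, so $\rho_N=1$. The optimal final position jumps from $-\frac\pi2$ to $\frac\pi2$ at $x=0$. It therefore cannot agree $\mu^0$-almost everywhere with a continuous flow map.
\end{proof}

\begin{rmk}[On the regularity theorem of Bonnet and Rossi]
\textnormal{With control set $[-2,2]$, this example satisfies the hypotheses of \cite[Theorem 2]{BR} but not its conclusion. The proof given there glues feedbacks which are Lipschitz on separate neighbourhoods of the agents. This does not bound the difference quotients between two such neighbourhoods. The example does not satisfy the strong convexity assumption of \cite[Theorem 1]{BR}, and so does not contradict that statement.}
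\end{rmk}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{BR} B. Bonnet and F. Rossi. Intrinsic Lipschitz regularity of mean-field optimal controls. \emph{SIAM J. Control Optim.} 59, 2021. Statements are quoted from arXiv:1908.04183.
\bibitem{BLRUZ} E. Bouchbinder, E. Lerner, C. Rainone, P. Urbani and F. Zamponi. Low-frequency vibrational spectrum of mean-field disordered systems. arXiv:2012.11558.
\bibitem{BMN1} A. Bressan, M. Mazzola and K. T. Nguyen. Generic properties of conjugate points in optimal control problems. \emph{Math. Control Relat. Fields} 14:1517--1529, 2024.
\bibitem{BMN2} A. Bressan, M. Mazzola and K. T. Nguyen. Generic uniqueness and conjugate points for optimal control problems. arXiv:2501.10572.
\bibitem{BN} A. Bressan and K. T. Nguyen. Generic properties of first order mean field games. \emph{Dyn. Games Appl.} 13:750--782, 2023.
\bibitem{BC} A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. \emph{NoDEA} 25, 2018.
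\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{CJMS} P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373.
\bibitem{CaSo} P. Cardaliaguet and P. E. Souganidis. Regularity of the value function and quantitative propagation of chaos for mean field control problems. arXiv:2204.01314.
\bibitem{CLOS} G. Cavagnari, S. Lisini, C. Orrieri and G. Savar\'e. Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence. arXiv:2011.07117.
\bibitem{DH} A. L. Dontchev and W. W. Hager. Lipschitzian stability in nonlinear control and optimization. \emph{SIAM J. Control Optim.} 31, 1993.
\bibitem{DKV} A. L. Dontchev, M. I. Krastanov and V. M. Veliov. On the existence of Lipschitz continuous optimal feedback control. \emph{Vietnam J. Math.} 47, 2019.
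\bibitem{Ek} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47:324--353, 1974.
\bibitem{FLOS} M. Fornasier, S. Lisini, C. Orrieri and G. Savar\'e. Mean-field optimal control as Gamma-limit of finite agent controls. \emph{European J. Appl. Math.} 30, 2019.
\bibitem{GM} W. Gangbo and A. R. M\'esz\'aros. Global well-posedness of master equations for deterministic displacement convex potential mean field games. \emph{Comm. Pure Appl. Math.} 75, 2022.
\bibitem{GS} W. Gangbo and A. \'Swi\k{e}ch. Existence of a solution to an equation arising from the theory of mean field games. \emph{J. Differential Equations} 259, 2015.
\bibitem{GC} V. Gurarie and J. T. Chalker. Bosonic excitations in random media. \emph{Phys. Rev. B} 68:134207, 2003.
\bibitem{LDB} E. Lerner, G. D\"uring and E. Bouchbinder. Statistics and properties of low-frequency vibrational modes in structural glasses. \emph{Phys. Rev. Lett.} 117:035501, 2016.
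\bibitem{Pi} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22:1679--1706, 1994.
\bibitem{PR} R. A. Poliquin and R. T. Rockafellar. Tilt stability of a local minimum. \emph{SIAM J. Optim.} 8:287--299, 1998.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}}

\end{document}
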